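# How Many Levels of a Surrogate? Arms, Stages, and the Depth of z-Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of $z$-identifiability assumes that the surrogate variables $Z$ have been tried at all of their levels. We ask how many levels must be tried, and in what order. We first give a necessary and sufficient graphical condition for identifying a causal effect from an arbitrary list of *arms*, that is, interventions at specified levels. An exact answer may require every level. We then show that every $z$-identifiable effect can be computed to within $\varepsilon$, with high probability, from $O(|V|/\varepsilon^2)$ arms, however many levels there are, provided that the arms are chosen in stages. Our main result determines the least number of stages that permits any bound independent of the number of levels. It is a parameter of the diagram, which we call the *surrogate depth*. Depth zero is ordinary identifiability, finite depth is $z$-identifiability, and every finite depth occurs. With one stage too few, no bounded number of arms improves on guessing in the worst case. Finally, deciding whether one stage suffices is NP-complete.

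## 1 Introduction

When a treatment cannot be manipulated, its effect can sometimes be recovered by manipulating something else.

The question of when passive data determine an effect $P_x(y)$ was formalized in [Pearl, 1995] and settled in [Tian and Pearl, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2006]. Bareinboim and Pearl [2012] introduced *$z$-identifiability*, in which experiments on the subsets of a set $Z$ are also available. Arbitrary families of experiments were treated in [Lee, Correa, and Bareinboim, 2019; Kivva et al., 2022], where an experiment on a set supplies a distribution for every assignment to that set. Lee and Shpitser [2020] write their inputs at specific values and, like these works, recover each factor of the effect from one input.

In practice, every assignment is a separate diet, dose or cell line to be prepared. Footnote 2 of [Bareinboim and Pearl, 2012] observes that, in their opening example, holding the surrogate at one level is enough. We ask what becomes of this observation in an arbitrary diagram.

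| | Directed edges | Bidirected edges |
|---|---|---|
| (a) | $W\to X\to Y$, $Z\to X$, $Z\to Y$ | $X\leftrightarrow Z\leftrightarrow W\leftrightarrow Y$ |
| (b) | as in (a), with $Z\to M\to Y$ replacing $Z\to Y$ | as in (a) |
| (c) | $W_i\to X_i\to Z_{i+1}$, $Z_i\to X_i$, $Z_i\to Z_{i+1}$ | $X_i\leftrightarrow Z_i\leftrightarrow W_i\leftrightarrow Z_{i+1}$ |

*Figure 1: Three diagrams in which $P_x(y)$ is $z$-identifiable. In (c), $i=1,\dots,r$ and $Z_{r+1}$ stands for $Y$.*

Consider Fig. 1(a), where diet ($Z$) acts on heart disease ($Y$) both directly and through cholesterol ($X$). Here

$$P_x(y)=\sum_z P(z)\sum_w P_z(w)\,P_z(y\mid x,w),$$

and no diet can be omitted (to be shown later). In Fig. 1(b), by contrast, any single diet $z_0$ will do:

$$P_x(y)=\sum_m P(m)\sum_w P_{z_0}(w)\,P_{z_0}(y\mid x,m,w).$$

The first formula is an average over $P(z)$, so it can be approximated by trying a few diets drawn from that distribution. In Fig. 1(c), however, the distribution from which $Z_2$ should be drawn becomes known only after experimenting on $Z_1$. Some experiments must wait for others.

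One might expect the length of this wait to be a longest path in the diagram. It is more complicated, because two surrogates can each have a known distribution while their joint distribution is still unknown.

Our contributions are as follows:

- We characterize identifiability from an arbitrary list of arms, for any prescribed finite domains, and determine when one level suffices.
- We define the surrogate depth $d$ and give a $d$-stage algorithm whose number of arms does not depend on the domains.
- We prove that, for every diagram and query, no procedure with fewer stages has this property.
- We show that deciding whether $d\le 1$ is NP-complete.

Earlier work on design asks different questions. Akbari, Etesami, and Kiyavash [2022] choose which variables to manipulate. Maringgele and Etesami [2026] choose, in advance, value-specific experiments that tighten bounds. Choo and Shiragur [2023] count stages for learning the diagram itself. Closest to our first result are the covering intervention sets of [Acharya et al., 2018], which fix all parents of each confounded set at all their levels in order to learn an entire model. Our condition refines that idea into an exact criterion for one effect. To our knowledge, the number of stages that a causal effect requires has not been characterized before.

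## 2 Notation and Definitions

A causal diagram $G$ is an acyclic directed mixed graph on $n$ variables $V$. Each variable has a finite domain with at least two *levels*. A model has an independent latent variable on each bidirected edge, and a kernel for each $u\in V$ given its parents and its incident latents. All models are *positive*: $P(v)>0$ for all $v$.

We write $G_W$ for the subgraph induced by $W$, and $\mathcal C(W)$ for its C-components, the components under bidirected edges. The set $W$ is *C-connected* if it has exactly one. A *sink* of $G_W$ is a vertex with no child in $W$. The set $Pa(W)$ includes $W$, and $\partial W=Pa(W)\setminus W$. The factor

$$Q[W](v)=P_{v\setminus w}(w)=\mathbb E_U\prod_{u\in W}P(v_u\mid pa_u,U)$$

depends only on the levels of $Pa(W)$.

Throughout, $X,Y,Z$ are disjoint, $Y\neq\emptyset$, and $D$ is the set of ancestors of $Y$ in $G_{V\setminus X}$. For $A\subseteq D$, let $an(A)$ be its set of ancestors in $G_D$, including $A$. We call $A$ *ancestral* if $an(A)=A$. For ancestral $A$, Tian's factorization gives

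$$P_x(a)=Q[A]=\prod_{T\in\mathcal C(A)}Q[T],\qquad\text{evaluated at }X=x. \tag{1}$$

**Definition 1** (arms). *An arm is an intervention $do(E=e)$, with $E\subseteq V$, at a single assignment $e$. It returns the distribution $P_e(V\setminus E)$, which is $Q[V\setminus E]$ at $E=e$. The empty arm returns $P(V)$. A quantity is identifiable from a set of arms if any two models on the given domains that agree on these arms agree on the quantity.*

We use the following form of the hedge of [Shpitser and Pearl, 2006].

**Definition 2** (resolving). *Let $T$ be C-connected. A hedge for $T$ is a C-connected set $F\supsetneq T$ in which every vertex has a directed path to $T$ within $G_F$. A set $E$ resolves $T$ if it is disjoint from $T$ and meets every hedge for $T$.*

If $E$ resolves $T$, so does every superset of $E$ disjoint from $T$. We refer to this as *monotonicity*.

**Lemma 1.** *(a) If $E$ resolves $T$, the arm $do(E=e)$ determines $Q[T](v)$ for every $v$ that agrees with $e$ on $E\cap\partial T$. Whether $E$ resolves $T$ is decidable in polynomial time.*

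*(b) If $A$ is ancestral and $T\in\mathcal C(A)$, then no hedge for $T$ lies within $D$.*

*Proof.* (a) This is Tian's procedure [Tian and Pearl, 2002; Huang and Valtorta, 2006]. Suppose $Q[W]$ is positive and known at one assignment to $V\setminus W$. At that assignment it determines $Q[W']$ whenever $W'$ is a C-component of $G_W$ or is closed under parents in $G_W$.

Start from $W=V\setminus E\supseteq T$, where $Q[W]\ge P>0$. Alternately replace $W$ by the ancestors of $T$ in $G_W$ and by the C-component containing $T$. No hedge inside $W$ ever loses a vertex, and the process stops at $T$ or at a hedge. So it reaches $T$ exactly when $E$ resolves $T$. The factor obtained involves no member of $E\setminus\partial T$.

(b) Such a hedge would lie in $an(T)\subseteq A$, contradicting the maximality of the C-component $T$. □

Both of our impossibility proofs rest on the next lemma. It alters $Q[T]$ while leaving every arm that does not resolve $T$ exactly unchanged. Perturbing a model along trees of latent variables is an idea from [Evans, 2018]. Here Möbius inversion over the hedges makes the cancellation exact.

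**Lemma 2** (masking). *Let $T$ be C-connected and let $p_u(v_u\mid pa_u)$, $u\in V$, be positive kernels. Let $\varphi$ be a real function of $Pa(T)$ with $\sum_{v_u}p_u\varphi=0$ for each sink $u$ of $G_T$. For every sufficiently small $\lambda>0$ there are independent latents $U$ on the bidirected edges and positive kernels $\kappa_u^{\gamma}$, $\gamma\in[-1,1]$, compatible with $G$, such that*

$$\mathbb E_U\prod_{u\in W}\kappa_u^{\gamma_u}=\Big(\prod_{u\in W}p_u\Big)\Big(1+\lambda\,\varphi\prod_{u\in T}\gamma_u\cdot\mathbf 1[V\setminus W\text{ resolves }T]\Big) \tag{2}$$

*for all $W\subseteq V$, all $v$, and all numbers $\gamma_u\in[-1,1]$. If $u$ is not an ancestor of $T$ in $G$, then $\kappa_u^\gamma=p_u$.*

*Proof.* See Appendix. □

## 3 Characterizing Identifiability from Arms

**Theorem 1.** *The effect $P_x(y)$ is identifiable from a set of arms if and only if, for every $S\in\mathcal C(D)$ and every assignment $v$ consistent with $x$ and $y$, the set contains an arm $do(E=e)$ such that*

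*(i) $E$ resolves $S$, and*

*(ii) $e$ agrees with $v$ on $E\cap\partial S$.*

*Moreover, there is a single model at which every set of arms violating this condition leaves $P_x(y)$ undetermined.*

*Proof.* Sufficiency follows from (1) with $A=D$ and Lemma 1(a).

For necessity, take $S\in\mathcal C(D)$ and $v^*$ consistent with $x,y$. Let $R$ be the set of sinks of $G_S$. Given kernels $p$, put

$$\varphi=\mathbf 1\big[v=v^*\text{ on }Pa(S)\setminus R\big]\prod_{u\in R}\Big(\mathbf 1[v_u=v_u^*]-p_u(v_u^*\mid pa_u^*)\Big).$$

The parents of each $u\in R$ lie in $Pa(S)\setminus R$, so $\varphi$ satisfies the hypothesis of Lemma 2. Define, at $X=x$ and $Y=y$,

$$\Delta_{S,v^*}(p)=\sum_{v_{D\setminus Y}}\varphi\prod_{u\in D}p_u .$$

This polynomial in the free entries of $p$ is not identically zero. To see this, let $p_u(v_u^*\mid pa_u)$ be $1/2$ when $pa_u=pa_u^*$ and $0$ otherwise. Every member of $D$ is an ancestor of $Y$ in $G_D$, so only the term $v_D=v_D^*$ survives. It equals $2^{-|D|-|R|}$.

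We may therefore fix positive kernels $p$ at which none of the finitely many $\Delta_{S,v^*}$ vanishes. Let $M$ be the model with these kernels, which ignores its latents.

Suppose the condition fails at $(S,v^*)$. Let $M'$ be the model of Lemma 2 with $T=S$ and all $\gamma_u=1$. An arm violating (i) has the same distribution in $M$ and $M'$ by (2). So does an arm violating (ii), since $\varphi$ vanishes when $E=e$. But $V\setminus D$ resolves $S$ by Lemma 1(b), so the two values of $P_x(y)$ differ by $\lambda\Delta_{S,v^*}(p)\ne0$. □

By the last assertion, choosing arms adaptively saves nothing in the worst case if an exact answer is required. We can now say when one level suffices.

**Corollary 1** (one level or all). *Give each member of $Z$ a nonempty set of attainable levels, and let $Z^\circ$ consist of the members that have an unattainable level. Then $P_x(y)$ is identifiable from the attainable arms on subsets of $Z$ if and only if each $S\in\mathcal C(D)$ is resolved by $Z\setminus\big(S\cup(\partial S\cap Z^\circ)\big)$.*

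*Proof.* If this set resolves $S$, attainable arms on it satisfy (ii) for every $v$. Conversely, choose $v$ unattainable on all of $Z^\circ$. An attainable arm satisfying (i) and (ii) avoids $S$ and $\partial S\cap Z^\circ$. Now apply monotonicity. □

Thus losing one level of a surrogate is as harmful as losing all but one. One level of each surrogate suffices exactly when $Z\setminus Pa(S)$ resolves each $S$, which holds in Fig. 1(b) and fails in Fig. 1(a). Taking $Z^\circ=\emptyset$ recovers a known criterion [Lee, Correa, and Bareinboim, 2019; Kivva et al., 2022]:

$$P_x(y)\text{ is }z\text{-identifiable}\iff Z\setminus S\text{ resolves }S\text{ for all }S\in\mathcal C(D). \tag{3}$$

**Corollary 2** (one arm). *Let $E\subseteq Z$. The single arm $do(E=e)$ identifies $P_x(y)$ if and only if $X$ intercepts all directed paths from $E$ to $Y$ and $P_x(y)$ is identifiable in $G_{\overline E}$, the diagram with all edges into $E$ removed.*

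*Proof.* The interception condition says that $E\cap D=\emptyset$, which (i) requires. Given it, (ii) is vacuous because $\partial S\subseteq D\cup X$. Also, $G_{\overline E}$ has the same $D$ and $G_D$, and its hedges for $S$ are those of $G$ that avoid $E$. Apply Theorem 1 to $do(E=e)$ in $G$ and to the empty arm in $G_{\overline E}$. □

These are Pearl's two conditions. Theorem 3 of [Bareinboim and Pearl, 2012] asserts that every $z$-identifiable effect satisfies them for some $E\subseteq Z$. Fig. 1(a) is a counterexample, as can also be checked from (3). What the conditions characterize is identifiability from one arm.

The following construction will supply our examples. To put a *lock* on a vertex $u$, with *keys* $z_1,\dots,z_k\in Z$, add a new treatment $\xi\in X$ and new vertices $w_1,\dots,w_k\notin X\cup Y\cup Z$. Add the arrows $z_i\to u$, $z_i\to\xi$, $w_i\to\xi$, $\xi\to u$, and the path

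$$\xi\leftrightarrow z_1\leftrightarrow w_1\leftrightarrow z_2\leftrightarrow\cdots\leftrightarrow z_k\leftrightarrow w_k\leftrightarrow u .$$

The new vertices lie outside $D$. Fig. 1(a) is one lock, and Fig. 1(c) is $r$ locks in series.

**Lemma 3.** *Suppose that, among the ancestors of $u$ in $G$, the vertex $w_k$ is the only bidirected neighbour of $u$, and the displayed path is the only bidirected path from $\xi$ to $u$. Then $E\subseteq Z\setminus\{u\}$ resolves $\{u\}$ if and only if it contains a key.*

*Proof.* The vertices of the path form a hedge. Every hedge contains $w_k$, hence its only child $\xi$, hence the whole path. □

**Corollary 3.** *Deciding identifiability from a given list of arms is coNP-complete, even for binary variables.*

*Proof.* A pair $(S,v)$ violating Theorem 1 can be checked in polynomial time. For hardness, take a formula in disjunctive normal form and lock $Y$ with its variables as keys. List the empty arm and one arm for each term. The keys have no parents, so the empty arm serves their factors. By Lemma 3, the condition for $\{Y\}$ holds exactly when the formula is a tautology. □

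## 4 A Complete Algorithm for Staged Experiments

We now allow a small error and let the investigator choose the arms.

**Definition 3** (staged procedure). *A procedure is given $G,X,Y,Z$, the domains, an assignment $x$, a set $B$ of values of $Y$, and $P(V)$. In each stage it runs a batch of arms on subsets of $Z$, chosen using random coins and the answers from earlier stages. It then outputs an estimate of $P_x(B)$.*

Suppose that levels for an ancestral set $K$ have been drawn. To learn $Q[T]$ at those levels, we may fix every surrogate except the members of $T$ and those of its parents that have not yet been drawn. This leaves

$$E(T,K)=Z\setminus\big(T\cup(\partial T\setminus K)\big).$$

**Definition 4** (surrogate depth). *For ancestral sets $K\subseteq A$, write $K\Rightarrow A$ if $E(T,K)$ resolves $T$ for every $T\in\mathcal C(A)$. A schedule of length $r$ for $A$ is a sequence*

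$$K_0\Rightarrow K_1\Rightarrow\cdots\Rightarrow K_r=A$$

*of ancestral sets in which no C-component of $K_0$ has a hedge. The set $K_0$ may be empty. Let $d(A)$ be the least length of a schedule for $A$, or $\infty$ if there is none. The surrogate depth is $d=d(D)$.*

**Lemma 4.** *The depth is $0$ if and only if $P_x(y)$ is identifiable. It is finite if and only if $P_x(y)$ is $z$-identifiable, and then $d\le|Z\cap D|+1$. Fig. 1(c) has depth $r$.*

*Proof.* The first claim is Theorem 1 for the empty arm. If $d<\infty$, each $S\in\mathcal C(D)$ is resolved by a subset of $Z$, and (3) follows by monotonicity.

Conversely, assume (3). We claim that $Z\setminus T$ resolves $T$ whenever $T\in\mathcal C(A)$ with $A$ ancestral. Let $S\in\mathcal C(D)$ contain $T$, and suppose a hedge $F$ for $T$ avoids $Z\setminus T$. By Lemma 1(b), $F\not\subseteq S$. Then $F\cup S$ is a hedge for $S$ avoiding $Z\setminus S$, a contradiction.

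Now order $D$ topologically. Let $K_0=\emptyset$, let $K_t$ be the initial segment ending at the $t$-th member of $Z\cap D$, and finish with $D$. For $T\in\mathcal C(K_t)$ we have $Z\cap\partial T\subseteq K_{t-1}$, so $E(T,K_{t-1})=Z\setminus T$. This is a schedule.

In Fig. 1(c), the ancestral sets are the initial segments of $Z_1,\dots,Z_{r+1}$, and their C-components are singletons. By Lemma 3, $K_0$ can be $\{Z_1\}$ but no larger, and each step can add one vertex but not two. □

Fig. 2 turns a schedule into an experiment. It is a form of forward sampling [Henrion, 1988] in which each factor is measured only where it is needed.

> **function DRAW**$(x;\,K_0,\dots,K_r)$
>
> INPUT: an assignment $x$ and a schedule for $D$.
> OUTPUT: a value of $Y$.
>
> 1. Compute $P_x(K_0)$ from $P(V)$ and draw $k_0$ from it.
> 2. For $t=1,\dots,r$:
>    - (a) For each $T\in\mathcal C(K_t)$ with $T\not\subseteq K_{t-1}$, run one arm on $E(T,K_{t-1})$. Set its members in $K_{t-1}$ according to $k_{t-1}$, and its other members to arbitrary levels.
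>    - (b) Draw an extension $k_t$ of $k_{t-1}$ to $K_t$, with probability proportional to the product of $Q[T](k_t,x)$ over these $T$.
> 3. Return the $Y$-part of $k_r$.

*Figure 2: Sampling from $P_x(Y)$ in $r$ stages.*

**Theorem 2** (soundness). *If $d\le r$, there is a procedure with at most $r$ stages and at most*

$$|D|\left\lceil\frac{\ln(2/\delta)}{2\varepsilon^2}\right\rceil$$

*arms that, for all domains and all models, estimates $P_x(B)$ to within $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Step 1 is possible by (1) and Lemma 1(a). In step 2(a), the fixed members of $\partial T$ lie in $K_{t-1}$, so the arm determines $Q[T]$ at every extension of $k_{t-1}$. The omitted factors, those with $T\subseteq K_{t-1}$, do not depend on the extension. By (1), step 2(b) samples from $P_x(k_t\mid k_{t-1})$. The output therefore has distribution $P_x(Y)$.

The sets $T$ treated at stage $t$ are disjoint and each meets $K_t\setminus K_{t-1}$, so one run uses at most $|D|$ arms. Perform $\lceil\ln(2/\delta)/(2\varepsilon^2)\rceil$ independent runs in parallel, output the frequency of $B$, and apply Hoeffding's inequality. □

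The next theorem is our main result. It applies to all procedures, whether or not they resemble DRAW. Note that the constant estimate $1/2$ never errs by more than $1/2$.

**Theorem 3** (completeness). *Let $0\le r<d\le\infty$, $q\ge1$ and $0<\delta<1/2$. There are finite domains, an assignment $x$ and an event $B$ with the following property. For every procedure with $r$ stages and at most $q$ arms, there is a model on which its error is at least $1/2-\delta$ with probability at least $1/2-\delta$.*

We first explain the strategy, which follows pointer-chasing lower bounds [Nisan and Wigderson, 1993]. Each factor stores many random secrets, and the address of the relevant one depends on what was generated upstream. Masking ensures that an arm reads a secret only if it resolves the factor and its levels match the address. The difficulty is that, in a general diagram, no single variable sees a whole address. Each variable will therefore output a table with an entry for every possible address.

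*Proof.* Choose an integer $\ell\ge 1$ with $r\,2^n(qn)^n2^{-\ell}\le\delta$. An odd integer $m$ and a number $\eta>0$ will be chosen in Step 3. The letter $A$ ranges over nonempty ancestral sets. Let $A^-$ be the set of members of $A$ that have a child in $A$. It is ancestral, is a proper subset of $A$, and contains $\partial T\cap D$ for every $T\in\mathcal C(A)$.

**Step 1: Transcripts, tables and secrets.** A *word* is an $\ell\times m$ array of signs $\pm1$. A *transcript* $c$ on an ancestral set $K$ consists of a word $c_{u,A}$ for each $A\subseteq K$ and $u\in A$. The empty set has one transcript. For ancestral $K'\subseteq K$, the restriction $c|K'$ keeps the words with $A\subseteq K'$.

A *table* for $u\in D$ consists of a word $\tau_u[A,c]$ for each $A\ni u$ and each transcript $c$ on $A^-$. The table *fits* a transcript $c$ on $K\ni u$ if

$$c_{u,A}=\tau_u[A,\;c|A^-]\qquad\text{whenever }u\in A\subseteq K .$$

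A table that fits $c$ fits every restriction of $c$ to a set containing $u$. By induction on $|A|$:

(∗) *Given one table for each $u\in K$, exactly one transcript on $K$ is fitted by all of them.*

A *cell* is a triple $(A,T,c)$, where $T\in\mathcal C(A)$ and $c$ is a transcript on $A^-$. Each cell holds a *secret* $f[A,T,c]\in\{\pm1\}^\ell$.

For a transcript $c$ on $K\supseteq A$, define $\mathrm{dec}_{A,T}(c)\in\{\pm1\}^\ell$ by multiplying the words $c_{u,A}$, $u\in T$, entrywise and taking the majority sign in each row. Call $c$ *valid* if

$$\mathrm{dec}_{A,T}(c)=f[A,T,\;c|A^-]\qquad\text{for all }A\subseteq K,\ T\in\mathcal C(A).$$

Restrictions of valid transcripts are valid.

**Step 2: The model $M_f$.** Each variable of $V$ has one sign coordinate for every cell and every position $(i,j)$ in a word. For $u\in D$, the coordinates of the cells $(A,T,c)$ with $u\in T$ constitute its own table $\tau_u$.

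Each $u\in D$ also has a *report*, consisting of a table for each other member of $an(u)$. A level of $u$ thus *carries* one table for each member of $an(u)$. With probability $1-\eta$, the report copies each of its tables from a fixed parent in $D$ that carries it. Otherwise the report is uniformly random.

For a cell $(A,T,c)$, let $\Gamma_{A,T,c}(v)$ indicate that all tables carried by members of $\partial T\cap D$ fit $c$. For each cell and position $(i,j)$, generate the corresponding coordinates of all variables by an independent copy of Lemma 2, with these choices:

- $p_u=1/2$, and $\varphi$ is the product of the coordinates over $T$.
- For $u\in T$, $\gamma_u$ indicates that all tables carried by the parents of $u$ in $\partial T\cap D$ fit $c$. For $u\notin T$, $\gamma_u=1$.
- At one chosen vertex of $T$, $\gamma_u$ is also multiplied by $f[A,T,c]_i$.

Each $\gamma_u$ is a function of the parents of $u$. This is permitted, because (2) holds separately at each $v$. All copies use binary domains, so one $\lambda\in(0,1)$, depending only on $G$, serves for all of them.

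The resulting model is positive and compatible with $G$. By independence of the copies,

$$Q[W]=\rho_W\prod_{(A,T,c)}\prod_{i,j}\Big(1+\lambda\,f[A,T,c]_i\;\Gamma_{A,T,c}\prod_{u\in T}\tau_u[A,c]_{ij}\cdot\mathbf 1[V\setminus W\text{ resolves }T]\Big). \tag{4}$$

Here $\rho_W$ is a power of $1/2$ times the report kernels of $W\cap D$, and does not involve $f$.

For $E\subseteq Z$, say that $do(E=e)$ *exposes* $(A,T,c)$ if $E$ resolves $T$ and every table carried by $e_w$, for $w\in E\cap\partial T$, fits $c$. These $w$ lie in $D$, because $Z\cap X=\emptyset$. Exposure does not depend on $f$. By (4), the answer to an arm is a function of the secrets that it exposes.

**Step 3: The effect in $M_f$.** Fix any $x$ and put $W=D$ in (4). By Lemma 1(b), the last indicator is always $1$.

Suppose first that $\eta=0$, so that all reports are true. Then $\Gamma_{A,T,c}$ depends only on table entries indexed by subsets of $A^-$. Hence (4) describes generating the table entries in order of increasing $|A|$. Given the earlier entries, the products $\prod_{u\in T}\tau_u[A,c]_{ij}$ are independent, and each equals $f[A,T,c]_i$ with probability $(1+\lambda\Gamma_{A,T,c})/2$.

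Let $c^*$ be the transcript on $D$ that the tables determine by (∗). Its restriction to $A^-$ is determined by the earlier entries, and $\Gamma_{A,T,c^*|A^-}=1$. By Hoeffding's inequality and a union bound, $c^*$ is invalid with probability at most $2^n n\ell\,e^{-m\lambda^2/2}$. Choose $m$ to make this at most $\delta/2$.

Since $D=an(Y)$, we can fix, for each $u\in D$, a member of $Y$ that carries a table for $u$. Each value of $Y$ then determines a transcript $c$ on $D$. Let $B$ be the event that the entrywise product $\prod_{S\in\mathcal C(D)}\mathrm{dec}_{D,S}(c)$ equals $(1,\dots,1)$. This event does not depend on $f$.

Say that $f$ has *sign* $\theta\in\{\pm1\}$ if

$$\prod_{S\in\mathcal C(D)}f[D,S,c]=(\theta,\dots,\theta)\quad\text{for every valid transcript }c\text{ on }D^-. \tag{5}$$

At $\eta=0$, we have $P_x(B)\ge1-\delta/2$ for sign $+1$ and $P_x(B)\le\delta/2$ for sign $-1$. There are finitely many $f$, so by continuity we can fix $\eta>0$ such that

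$$P_x(B)\ge1-\delta\ \text{ for sign }+1,\qquad P_x(B)\le\delta\ \text{ for sign }-1. \tag{6}$$

**Step 4: Reaching a valid address requires a schedule.** Fix the procedure's coins, and regard $P(V)$ as the answer to the empty arm at stage $0$. We may assume that the procedure is told all exposed secrets, and we call their list its *view*. In this step, let all secrets be independent and uniform. Given the view so far, the unexposed secrets remain independent and uniform.

For $1\le t\le r$, a transcript on $K$ is *named at stage $t$* if, for each $u\in K$, it is fitted by some table for $u$ carried by a level assigned in stages $1,\dots,t$. There are at most $qn$ such tables for each $u$. By (∗), at most $(qn)^n$ transcripts on $K$ are named. They are determined by the view at the end of stage $t-1$.

Say that the procedure is *lucky* if, for some $t$ and some nonempty ancestral $K$, a transcript $c$ on $K$ named at stage $t$ is valid although some cell $(K,T,c|K^-)$ was unexposed at the end of stage $t-1$. Validity prescribes the secret of that cell. So luck has probability at most $r\,2^n(qn)^n2^{-\ell}\le\delta$.

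*Claim. Suppose the procedure is not lucky. Let $c$ be a valid transcript on $A^-$. If all cells $(A,T,c)$, $T\in\mathcal C(A)$, are exposed by the end of stage $t$, then $d(A)\le t$.*

We use induction on $t$. For $t=0$, the empty set resolves every $T\in\mathcal C(A)$, so $d(A)=0$.

For $t\ge1$, choose for each $T$ an arm that exposed $(A,T,c)$ by stage $t$. Let $E_T$ be the set it fixes, and put

$$K=an\Big(\bigcup_{T\in\mathcal C(A)}E_T\cap\partial T\Big)\subseteq A^- .$$

Then $E_T\subseteq E(T,K)$, so $K\Rightarrow A$ by monotonicity. If $K$ is empty, $d(A)\le1\le t$.

Otherwise, each $u\in K$ is an ancestor of some $w\in E_T\cap\partial T$. By the definition of exposure, the level assigned to $w$ carries a table for $u$ that fits $c$. Thus $c|K$ is named at stage $t$, and it is valid. In the absence of luck, all cells $(K,T',c|K^-)$ were exposed by the end of stage $t-1$. By induction $d(K)\le t-1$, so $d(A)\le t$. This proves the claim.

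Call a final view *revealing* if, for some valid $c$ on $D^-$, it contains all the cells $(D,S,c)$, $S\in\mathcal C(D)$. Since $d(D)>r$, the claim shows that a revealing view requires luck. It therefore has probability at most $\delta$.

**Step 5: The sign stays hidden.** Let $\nu_\theta$ be the following distribution on secrets of sign $\theta$. First draw the secrets with $A\ne D$ uniformly and independently. These determine which transcripts on $D^-$ are valid. Then draw the secrets with $A=D$ uniformly subject to (5).

Condition on the secrets with $A\neq D$. A given view occurs exactly when the cells it lists hold the listed secrets. A view that is not revealing omits at least one cell from each constraint in (5), and distinct constraints involve disjoint cells. Such a view is therefore equally likely under $\nu_{+1}$, under $\nu_{-1}$, and under the uniform distribution of Step 4.

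It follows that the distributions of the view under $\nu_{+1}$ and $\nu_{-1}$ are within $\delta$ in total variation. Draw $\theta$ uniformly and $f$ from $\nu_\theta$, and guess $\theta=+1$ exactly when the estimate is at least $1/2$. This guess is wrong with probability at least $(1-\delta)/2$. By (6), a wrong guess means an error of at least $1/2-\delta$. Averaging over the coins, the same bound holds for some fixed $f$. □

When $Y$ is a single variable, Theorem 3 holds with $Y$ binary. Its children are not ancestors of $D$, so their kernels ignore it, and we may replace $Y$ by the indicator of $B$. The theorem also applies when arms return samples, since these can be simulated from exact answers.

**Corollary 4.** *The following are equivalent for each $r\ge0$:*

*a. The surrogate depth is at most $r$.*

*b. For all $\varepsilon,\delta>0$, some procedure with at most $r$ stages estimates $P_x(B)$ to within $\varepsilon$ with probability at least $1-\delta$, for all $x$, $B$ and models, using a number of arms bounded independently of the domains.*

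*c. The same holds for some $\varepsilon,\delta<1/2$.*

*Proof.* Theorem 2 gives a ⇒ b, b ⇒ c is trivial, and Theorem 3 gives c ⇒ a. □

The two ends of the scale, $d=0$ and $d<\infty$, are decidable in polynomial time. The first step between them is already hard.

**Theorem 4.** *Deciding whether $d\le1$ is NP-complete, even for a single outcome and diagrams of depth at most $2$.*

*Proof.* A schedule is a certificate, checkable by Lemma 1(a).

For hardness, take a 3-CNF formula in which each clause has three distinct variables. For each variable, create surrogates $a,b,h$ and a treatment $\xi'$, with edges

$$h\to\xi'\to a,\qquad \xi'\leftrightarrow h\leftrightarrow b\leftrightarrow a .$$

The vertices $a$ and $b$ represent its two literals. For each clause, create a parent of $Y$ and lock it with its three literals as keys. Among the ancestors of a clause vertex, the path of its lock is an entire C-component, so Lemma 3 applies.

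The set $D$ consists of the literals, the clause vertices and $Y$. Its C-components are the pairs $\{a,b\}$ and singletons. None of $\{a\}$, $\{b\}$, $\{Y\}$ has a hedge. The pair $\{a,b\}$ has exactly one, namely $\{a,b,\xi',h\}$. Since $h\notin\partial\{a,b\}$, the pair is resolved by $E(\{a,b\},K)$ for every $K$.

The admissible sets $K_0$ are therefore the sets of literals containing no complementary pair. By Lemma 3, $K_0\Rightarrow D$ exactly when $K_0$ meets every clause. Hence $d\le1$ if and only if the formula is satisfiable. In all cases $\emptyset\Rightarrow\{\text{all literals}\}\Rightarrow D$ is a schedule. □

## Conclusion

We have studied which levels of a surrogate an investigator must try. For an exact answer, Theorem 1 decides every list of arms, and each surrogate is needed either at all of its levels or at no more than one. For an approximate answer, the number of levels becomes irrelevant precisely when the experiment may run in at least $d$ stages. The surrogate depth thus divides the $z$-identifiable effects into a strict hierarchy that begins with ordinary identifiability.

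As is usual in identification theory, our arms return exact distributions, so Theorem 2 bounds the number of settings to be prepared and not the number of subjects in each. The domains in Theorem 3 are very large. We have not determined how fast the number of arms must grow with the domains when too few stages are allowed.

## Appendix: Proof of Lemma 2

**Weights.** Let $\mathcal F$ consist of $T$ and all its hedges. This family is closed under unions. Put $\mu(T)=1$, and for each hedge $F$ put $\mu(F)=-\sum_{F'\in\mathcal F,\,F'\subsetneq F}\mu(F')$.

If $T\subseteq W$, the members of $\mathcal F$ inside $W$ have a largest element. Their weights sum to $1$ if that element is $T$, and to $0$ otherwise. If $T\not\subseteq W$, there are no such members. In all cases,

$$\sum_{F\in\mathcal F,\,F\subseteq W}\mu(F)=\mathbf 1[V\setminus W\text{ resolves }T]. \tag{7}$$

**Decomposition.** For $F\in\mathcal F$, let $\psi_F=\mu(F)\,\varphi\prod_{u\in F}p_u$, a function of $Pa(F)$. A sink $u$ of $G_F$ lies in $T$ and is a sink of $G_T$, and no other $p_w$ with $w\in F$ involves $v_u$. Hence $\sum_{v_u}\psi_F=0$.

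We claim that $\psi_F$ is a finite sum of products $\prod_{u\in F}h_u(v_u,pa_u)$ of real functions with $\sum_{v_u}h_u=0$.

Identify each domain with a cyclic group and expand $\psi_F$ in characters $\prod_{w\in Pa(F)}\chi_w(v_w)$. Only characters with $\chi_u$ nontrivial at every sink of $G_F$ occur. Fix one of them. For each $w\in Pa(F)$ other than these sinks, choose a child $ch(w)\in F$. For $u\in F$, choose a nontrivial character $\alpha_u$, with $\alpha_u=\chi_u$ at the sinks. For $w\notin F$, let $\alpha_w=1$. The functions

$$h_u=\alpha_u(v_u)\prod_{w:\,ch(w)=u}\frac{\chi_w(v_w)}{\alpha_w(v_w)}$$

sum to zero over $v_u$, and their product is the chosen character. Splitting each $h_u$ into real and imaginary parts, expanding, and taking the real part of the sum proves the claim.

**The model.** List the products obtained for all $F\in\mathcal F$ as $\prod_{u\in F_j}h_{j,u}$, $j=1,\dots,J$. For each $j$, choose a spanning tree of bidirected edges on $F_j$, and put an independent fair sign on each of its edges. The latent on a bidirected edge is the collection of its signs. Let $\sigma_{j,u}$ be the product of the signs of tree $j$ at $u$. Define

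$$\kappa_u^{\gamma}=p_u+\gamma\sum_{j:\,u\in F_j}\lambda^{1/|F_j|}\,\sigma_{j,u}\,h_{j,u},$$

with $\gamma$ replaced by $1$ when $u\notin T$. These kernels sum to one. For small $\lambda$ they are positive for all $|\gamma|\le 1$. They equal $p_u$ when $u$ is not an ancestor of $T$.

Expand $\prod_{u\in W}\kappa_u^{\gamma_u}$, so that each vertex selects either $p_u$ or one index $j$. A term has nonzero expectation only if every edge of tree $j$ has both or neither of its ends selecting $j$. The set of vertices selecting $j$ is then empty or all of $F_j$. Since every $F_j$ contains $T$, at most one index is selected. Therefore

$$\mathbb E_U\prod_{u\in W}\kappa_u^{\gamma_u}=\prod_{u\in W}p_u+\lambda\prod_{u\in T}\gamma_u\sum_{F\in\mathcal F,\,F\subseteq W}\psi_F\prod_{u\in W\setminus F}p_u .$$

Substituting the definition of $\psi_F$ and using (7) gives (2). □

## References

- J. Acharya, A. Bhattacharyya, C. Daskalakis, and S. Kandasamy (2018). Learning and testing causal models with interventions. *NeurIPS*. arXiv:1805.09697.
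- S. Akbari, J. Etesami, and N. Kiyavash (2022). Experimental design for causal effect identification. arXiv:2205.02232.
- E. Bareinboim and J. Pearl (2012). Causal inference by surrogate experiments: z-identifiability. *UAI*. arXiv:1210.4842.
- D. Choo and K. Shiragur (2023). Adaptivity complexity for causal graph discovery. *UAI*. arXiv:2306.05781.
- R. J. Evans (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46.
- M. Henrion (1988). Propagating uncertainty in Bayesian networks by probabilistic logic sampling. *Uncertainty in Artificial Intelligence 2*.
- Y. Huang and M. Valtorta (2006). Identifiability in causal Bayesian networks: a sound and complete algorithm. *AAAI*.
- Y. Kivva, E. Mokhtarian, J. Etesami, and N. Kiyavash (2022). Revisiting the general identifiability problem. *UAI*.
- J. J. R. Lee and I. Shpitser (2020). Identification methods with arbitrary interventional distributions as inputs. arXiv:2004.01157.
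- S. Lee, J. D. Correa, and E. Bareinboim (2019). General identifiability with arbitrary surrogate experiments. *UAI*.
- T. Maringgele and J. Etesami (2026). Optimal experiments for partial causal effect identification. arXiv:2605.06993.
- N. Nisan and A. Wigderson (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing* 22.
- J. Pearl (1995). Causal diagrams for empirical research. *Biometrika* 82.
- I. Shpitser and J. Pearl (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- J. Tian and J. Pearl (2002). A general identification condition for causal effects, *AAAI*; and On the testable implications of causal models with hidden variables, *UAI*.
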